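# On Averaging Mediation Effects over a Markov Equivalence Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the causal graph among several mediators is known only up to Markov equivalence, the effect through one mediator can be summarized by its average over the equivalence class. We ask how this target responds to inert mediators, which are recorded variables that affect neither the outcome nor the original mediators. In Gaussian linear models, one inert mediator per unidentified effect can move the vector of their averages to any prescribed point. In general models, $N$ inert mediators can put all but a fraction $B_N^{-1}e^{o(N)}$ of the weight on the effect of any chosen graph in the class. Here $B_N$ is the Bell number, and the rate is sharp. We then show that exactly one summary lies within the range of possible effects, is additive in the outcome, and is unaffected by inert mediators. It is the effect obtained by placing the mediator first in its chain component. No prior on the class yields this summary for all mediators at once.

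## 1. Introduction

Mediation analysis asks how much of the effect of an exposure on an outcome passes through each intermediate variable. When these variables influence one another, the answer depends on the directed acyclic graph (DAG) among them. Observational data generally determine this graph only up to its Markov equivalence class.

Existing methods respond in three ways. The first reports all effects compatible with the class (Maathuis et al., 2009; Guo and Perković, 2021). The second reports their uniform average. Chakrabortty et al. (2018) adopted this target for mediation effects in linear models and gave simulation evidence that it is a reasonable proxy in sparse graphs. Wei et al. (2024) extended it to nonlinear models and proposed multiply robust estimators. Each of its weights can be computed in polynomial time (Wienöbst et al., 2023). The third approach averages against a posterior on graphs (Castelletti and Consonni, 2021).

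These methods take the list of candidate mediators as given. In practice the analyst chooses the list, and it often includes variables that turn out to transmit nothing. Recording such a variable changes no true effect, but it does change the class over which the average is taken. We therefore ask how far the average can move, and whether some other summary stays fixed. To our knowledge, neither question has been studied.

### Our Contributions

1. We determine which averages can be moved in Gaussian linear models (Theorem 4.1). An identified effect stays fixed. The unidentified averages can be set to arbitrary real numbers simultaneously, with one inert mediator for each.

2. We find the smallest weight that the average can give to the true parent set (Theorem 5.1). With $p$ mediators it is $B_p^{-1}e^{o(p)}$. We also obtain its order under an in-degree bound, and the sharp rate at which inert mediators can steer the average to a chosen graph (Theorem 5.2).

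3. We characterize the summaries that are free of this dependence (Theorem 6.2). Only one is additive in the outcome and stays within the range of possible effects. For a summary that respects the units of the outcome, additivity is necessary for a regular estimator to exist (Proposition 6.4).

Our invariance requirement resembles independence of clones in voting (Tideman, 1987) and the motivation for dilution priors (George, 2010). Faller et al. (2024) compare causal discovery outputs across subsets of variables, as a diagnostic for learned graphs. Our counting argument starts from the clique sinks of Porwal et al. (2022) and from clique-rooted orderings as in Wienöbst et al. (2023). Proposition 6.4 adapts an argument of van der Vaart (1991) and Hirano and Porter (2012).

Sections 2 and 3 give the setting and definitions. Sections 4–6 contain the three main results. Section 7 works through an exact example, and Section 8 discusses the scope of the results. A glossary and the proofs are in the Appendix.

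## 2. Preliminaries

### 2.1 Graph Terminology

Write $\mathrm{Pa}_j(G)$ for the parents of $j$ in $G$. A *v-structure* is a triple $u\to v\leftarrow w$ with $u,w$ nonadjacent. A vertex set is *ancestral* if it contains the parents of its members. Cliques may be empty. An *acyclic moral orientation* (AMO) of an undirected graph is an acyclic orientation without v-structures. A graph has an AMO exactly when it is chordal. We use two standard facts about a connected chordal graph.

**(G1)** Root a clique tree at any maximal clique $K_1$, and list the maximal cliques as $K_1,\dots,K_m$, each after its parent in the tree. The sets $R_i=K_i\setminus(K_1\cup\dots\cup K_{i-1})$ are nonempty. Listing $R_1,\dots,R_m$, each in any order, and directing all edges forward gives an AMO (Blair and Peyton, 1993). In particular, any ordering of any clique can begin an AMO.

**(G2)** Every AMO has exactly one source, which is therefore an ancestor of all other vertices (Hauser and Bühlmann, 2012, Lemma 23).

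### 2.2 Causal Graph Structural Assumption

Let $W=(C,A)$ consist of confounders and a binary exposure, with $0<\Pr(A=1\mid C)<1$. Let $M=(M_v)_{v\in V}$ be the $p$ candidate mediators, $P$ the law of $(W,M)$, and $\mu=\mathrm E[Y\mid W,M]$ the outcome regression. The outcome is a sink, so we leave it out of the graph. We always condition on $W$, so we draw its coordinates as sources.

**Assumption 2.1.** $G$ is a DAG on $V$ and the coordinates of $W$, in which the latter are sources. The law of $M$ given $W$ has a strictly positive density, with respect to a product measure, that factorizes according to $G$.

A *model* is a triple $(G,P,\mu)$ satisfying this assumption. We consider two families, each allowing any finite number of mediators.

- In $\mathscr M_{\rm np}$, the function $\mu$ is bounded and nothing else is assumed.
- In $\mathscr M_{\rm lin}$, each mediator is linear in its parents with an independent nondegenerate Gaussian error, $\mu$ is linear, and $W$ has a finite nonsingular covariance matrix. This is the Gaussian case of the semi-linear model of Wei et al. (2024).

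Given a linear model, replace $W$ by independent standard normal variables and keep the equations for $M$. We call the model *faithful* if the resulting Gaussian law is faithful to $G$. That law is determined by $P$, so the equivalence class of a faithful model is identified.

### 2.3 Markov Equivalence Class

Let $[G]$ be the set of DAGs that have the skeleton and v-structures of $G$ and keep the coordinates of $W$ as sources. Assumption 2.1 holds for all of them. If every coordinate of $W$ points to every mediator, $[G]$ is the ordinary equivalence class of the mediator subgraph. All our constructions preserve this special case.

The set $[G]$ is an interventional equivalence class, with one target for each coordinate of $W$. Hauser and Bühlmann (2012, Propositions 15–16 and Theorem 18) give its structure:

- The edges whose direction varies over $[G]$ split the vertices into connected chordal induced subgraphs, the *chain components*.
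- All vertices of a component have the same parents outside it.
- The members of $[G]$ are obtained by choosing an AMO of each component independently.

Let $H_j$ be the component of $j$, $D_j$ its set of outside parents, and $N_j$ the neighbors of $j$ in $H_j$. By (G1), the possible parent sets of $j$ are exactly

$$D_j\cup S,\qquad S\subseteq N_j\text{ a clique}.\tag{2.1}$$

## 3. Definition of Causal Effects and Inert Mediators

For a vertex set $S$ not containing $j$, let $M_S$ denote the mediators in $S$. Put $\kappa(a,c)=\mathrm E[Y\mid C=c,A=a]$ and

$$\varrho_j(a,m_j,c;S)=\int \mathrm E[Y\mid C=c,A=a,M_j=m_j,M_S=s]\,dP(s\mid c,a).$$

With $\langle g(\cdot)\rangle=g(1)-g(0)$, define

$$T_j(S)=T_j(S;\mu)=\mathrm E\big\langle \kappa(\cdot,C)-\varrho_j(\cdot,M_j,C;S)\big\rangle .$$

This quantity is linear in $\mu$.

**Definition 3.1** (Wei et al., 2024, equation (3.1) and Theorem 4.1). The total mediation effect through $M_j$ and its class average are

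$$TM_j(G)=T_j(\mathrm{Pa}_j(G)),\qquad \overline{TM}_j=\frac1{\#[G]}\sum_{G'\in[G]}TM_j(G').$$

Their direct effect does not involve the graph. With $f$ denoting conditional densities, it is

$$DM_j=\mathrm E\int\mu(C,1,m)\,f(m_{-j}\mid C,0)\,\langle f(m_j\mid C,\cdot)\rangle\,dm .$$

The indirect effects are $IM_j=TM_j-DM_j$ and $\overline{IM}_j=\overline{TM}_j-DM_j$.

In $\mathscr M_{\rm lin}$, direct substitution gives

$$T_j(S)=\theta_j\,b_j(S).\tag{3.1}$$

Here $\theta_j$ is the coefficient of $A$ in the regression of $M_j$ on $W$, and $b_j(S)$ is the coefficient of $M_j$ in the regression of $Y$ on $(W,M_j,M_S)$.

**Definition 3.2.** A model $(G^+,P^+,\mu^+)$ with additional mediators is an *inert extension* of $(G,P,\mu)$ if:

- $G^+$ restricts to $G$ and has no arrow from a new vertex to an old one;
- $P^+$ has marginal $P$;
- $\mu^+=\mu$, so the outcome regression ignores the new mediators.

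**Proposition 3.3.** *In an inert extension, restriction maps $[G^+]$ onto $[G]$. For every old mediator $j$, the set $D_j$ and the true effects $TM_j$, $DM_j$ and $IM_j$ are unchanged.*

Since $DM_j$ is unchanged, each result below on $\overline{TM}_j$ gives the corresponding result on $\overline{IM}_j$.

## 4. Averaged Effects under the Semi-linear Model

Call $j$ *ambiguous* if $TM_j$ is not constant on $[G]$.

**Theorem 4.1.** *Consider a faithful model in $\mathscr M_{\rm lin}$.*

*(i) Let $J$ be any set of ambiguous mediators and let $t\in\mathbb R^J$. There is a linear inert extension with $|J|$ new mediators in which*

$$\overline{TM}_j=t_j\qquad\text{for all }j\in J.$$

*Its graph does not depend on $t$. Faithful extensions with that graph come arbitrarily close to $t$.*

*(ii) If $j$ is not ambiguous, then $TM_j$ is constant on the class of every linear inert extension.*

Thus the signs and the ranking of the ambiguous averages are not determined by the mechanism that carries the exposure to the outcome. The averages can even leave the original range of possible effects. The reason is that a common child of two mediators becomes their confounder in some equivalent graphs.

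## 5. Asymptotic Behavior of the Weights

Theorem 4.1 tunes the coefficients of the new mediators. We now show that the graph alone can control the average.

### 5.1 The smallest weight

Let $w_j(G)$ be the fraction of $[G]$ in which $j$ has parent set $\mathrm{Pa}_j(G)$. Let $w(p)$ be its minimum over all $j$ and all graphs with $p$ mediators. Let $w(p,k)$ be the minimum when each mediator has fewer than $k$ mediator parents.

The Bell number $B_p$ counts the partitions of a $p$-element set. With $\delta_p=p\log\log p/\log p$, it satisfies (de Bruijn, 1958)

$$\log B_p=p\log p-p\log\log p-p+O(\delta_p).\tag{5.1}$$

**Theorem 5.1.** *(i) For every $p$, $w(p)\ge 1/(pB_{p+1})$. As $p\to\infty$,*

$$\log\{1/w(p)\}=\log B_p+O(\delta_p).$$

*(ii) Uniformly over $3\le k\le p$,*

$$\log\{1/w(p,k)\}=p\{\log k-\log\log k+O(1)\}.$$

The familiar examples do not suggest this rate. In a tree component every weight is at least $1/p$. In a complete component, which gives the largest class, every weight is at least $2^{1-p}/p$. The examples that attain the rate are interval graphs. Part (ii) shows that the weight can be exponentially small even when the in-degree is bounded.

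### 5.2 Steering the average

**Theorem 5.2.** *Fix a model in either family, a mediator $j$, and any $G^*\in[G]$. For each $N\ge3$ there is an inert extension graph with $N$ new mediators that has the following property. Whatever the conditional laws of the new mediators, $TM_j$ equals $TM_j(G^*)$ on all but a fraction at most $\varepsilon_N$ of the new class, where*

$$\varepsilon_N=B_N^{-1}e^{O(\delta_N)}.$$

*If the conditional law of the first new mediator is held fixed, then $\overline{TM}_j=TM_j(G^*)+O(\varepsilon_N)$.*

*Conversely, if $TM_j(G^*)\ne TM_j(G)$, the exceptional fraction is at least $B_N^{-1}N^{-O(1)}$ in every inert extension with $N$ new mediators.*

Hence reducing the exceptional fraction to $\varepsilon$ takes $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ inert mediators.

## 6. Invariant Summaries

### 6.1 Characterization

One might try to repair the average with other weights, possibly depending on the data. We allow any such rule. A *summary* assigns a number $F_j(G,P,\mu)$ to each model in a family and each mediator $j$. It must depend on $G$ only through $[G]$, and must not depend on the names of the mediators.

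**Definition 6.1.** A summary is

- *range-respecting* if $\min_{G'\in[G]}TM_j(G')\le F_j\le\max_{G'\in[G]}TM_j(G')$;
- *additive* if $F_j(G,P,\mu+\mu')=F_j(G,P,\mu)+F_j(G,P,\mu')$;
- *invariant* if it is unchanged by inert extensions.

Additivity says that the effect on a total score is the sum of the effects on its parts. Every weighted average over $[G]$ is additive and range-respecting, provided its weights depend only on $([G],P,j)$.

Define the *first-position effect*

$$TM_j^\circ=T_j(D_j).$$

It is the value of $TM_j$ in any member of the class in which $j$ is the source of its component.

**Theorem 6.2.** *Work in either $\mathscr M_{\rm np}$ or $\mathscr M_{\rm lin}$.*

*(i) For every model, mediator $j$ and integer $d\ge1$, there is an inert extension with at most $(d-1)(p-1)$ new mediators that leaves the set of possible values of $TM_j$ unchanged. On this extension, every additive range-respecting summary satisfies*

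$$|F_j-TM_j^\circ|\le\frac1d\Big(\max_{[G]}TM_j-\min_{[G]}TM_j\Big).$$

*(ii) A summary is range-respecting, additive and invariant if and only if it equals $TM^\circ$.*

*(iii) Statement (ii) also holds for summaries defined only on faithful linear models, if they are continuous in the parameters for each fixed graph.*

By (i), uniqueness persists if invariance is required only for extensions that leave the set of possible effects unchanged. When all mediators form one chain component, $D_j$ contains no mediator. The unique summary is then the analysis that takes one mediator at a time and discards the others.

**Corollary 6.3.** *In $\mathscr M_{\rm lin}$, assign to each pair $([G],P)$ a probability distribution on $[G]$, in a way that does not depend on names. The resulting averages of the effects $TM_j$ cannot all be invariant.*

### 6.2 The role of the conditions

Regular estimability, which underlies semiparametric efficiency theory, forces additivity.

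**Proposition 6.4.** *Suppose $F_j(G,P,c\mu)=cF_j(G,P,\mu)$ for all $c>0$. Given $(G,P,\mu_1,\mu_2)$, consider the two-parameter model*

$$Y=h_1\mu_1(W,M)+h_2\mu_2(W,M)+\epsilon,$$

*with independent standard normal $\epsilon$. If $F_j$ has a root-$n$ regular estimator at $h=0$ in every such model, then $F_j$ is additive.*

None of the three conditions in Theorem 6.2(ii) can be dropped.

- The uniform average fails only invariance.
- The direct effect $DM_j$ fails only the range condition.
- The following rule fails only additivity. Report $0$ if, in some member of the class, $\mu$ depends on neither $M_j$ nor its descendants. Otherwise report $TM_j^\circ$.

## 7. Numerical Illustration

All values in this section are derived analytically. Take standard normal errors and

$$M_1=A+\epsilon_1,\qquad M_2=2A+M_1+\epsilon_2,\qquad Y=M_2+\epsilon_Y.\tag{7.1}$$

The true effects are $TM_1=IM_1=1$. The other member of the class gives $0$, so $\overline{TM}_1=1/2$. Every mediator added below also has $A$ as a parent.

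*One composite score.* Record $Z=A+M_2+\alpha M_1+\epsilon_3$. The mediator parent sets $\varnothing$, $\{M_2\}$, $\{Z\}$, $\{M_2,Z\}$ of $M_1$ have weights $\frac13,\frac16,\frac16,\frac13$. Their effects are $1,\,0,\,(1-\alpha)/2,\,0$. Hence

$$\overline{TM}_1=(5-\alpha)/12 .$$

*Twenty downstream variables.* Attach the graph $L_{21}$ of Lemma B.5, with $M_2$ as its vertex $1$. No new variable is adjacent to $M_1$, so the possible effects are still $0$ and $1$. The arrow $M_1\to M_2$ forces $M_2$ to be the source of $L_{21}$, which leaves at most $24^5$ orientations. The reverse arrow permits every AMO of $L_{21}$, and that graph has a clique of size $17$. For any coefficients,

$$0<\overline{TM}_1\le 24^5/17!<2.3\times10^{-8}.$$

*Random attachment.* Add $N$ mediators in turn, each a noisy child of a uniformly chosen existing mediator. The component is a tree, so its AMOs correspond to its vertices. By Lemma B.1, $TM_1$ is $1$ if the source lies on the $M_1$ side of the original edge, and $0$ otherwise. The sizes of the two sides follow a Pólya urn. Therefore $\overline{TM}_1$ is uniformly distributed on $\{1,\dots,N+1\}/(N+2)$, although nothing here is chosen adversarially.

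## 8. Discussion

These results concern the population target, so every consistent estimator inherits them. A valid confidence interval for $\overline{IM}_j$ covers a number that depends on which other variables were recorded.

The first-position effect is free of this dependence and needs only one adjustment set. It is not thereby closer to the true effect, since it corresponds to an extreme assumption about the position of $M_j$. The set of possible effects always contains the truth and can only grow under inert extensions, which is a reason to report it alongside any summary.

Our theorems describe worst cases and do not say how often large distortions occur in data. Distant targets in Theorem 4.1 need large coefficients. The proof of Theorem 6.2 lets the degree of $j$ grow, and we have not characterized invariant summaries under a fixed degree bound.

## Appendix A. Glossary of Terms and Notations

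| Symbol | Meaning |
|---|---|
| $[G]$ | Equivalence class of $G$, with $W$ kept as sources |
| $H_j,\ D_j,\ N_j$ | Component of $j$, its outside parents, and the neighbors of $j$ in it |
| $T_j(S)$ | Effect through $M_j$ computed with parent set $S$ |
| $\overline{TM}_j,\ TM_j^\circ$ | Class average and first-position effect |
| $w_j(G)$ | Weight of the true parent set in the average |
| $B_p,\ \delta_p$ | Bell number, and $p\log\log p/\log p$ |

## Appendix B. Technical Proofs

### B.1 Proofs for Section 3

**Proof of Proposition 3.3.** The restriction of a member of $[G^+]$ is acyclic and has the skeleton and v-structures of $G$. Conversely, take $G'\in[G]$ and give each new vertex its parents in $G^+$. The result is acyclic and has the skeleton and v-structures of $G^+$. So restriction is onto.

It follows that an old edge has a fixed direction in $[G^+]$ exactly when it does in $[G]$. No new vertex is a parent of $j$ in $G^+$, so $D_j$ is unchanged. For an old set $S$, $T_j(S)$ involves only $P$ and $\mu$. In $DM_j$ the new coordinates integrate out. ∎

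We need three further lemmas.

**Lemma B.1.** *Suppose $\mu$ depends on the mediators only through $M_U$, and $M_{S'}$ is independent of $M_U$ given $(W,M_j,M_S)$. Then $T_j(S\cup S')=T_j(S)$.*

*Proof.* The regression of $Y$ on $(W,M_j,M_S,M_{S'})$ does not involve $M_{S'}$, which therefore integrates out of $\varrho_j$. ∎

**Lemma B.2.** *Let $H$ be a component of mediators with outside parents $D$, and let $K\subseteq H$ be a nonempty clique. Add a sink $z$ with parents $D\cup K$. Then $H\cup\{z\}$ is a component with outside parents $D$, and the other components are unchanged.*

*Proof.* The new DAG induces an AMO on the connected graph $H^+=H\cup\{z\}$, which is therefore chordal. Every vertex of $H^+$ has outside parent set $D$.

Replace this orientation by any other AMO of $H^+$. A new cycle would contain a directed path from $H^+$ to $D$ using no edge of $H^+$. Such a path would already give a cycle in the original orientation. The v-structures are also unchanged: a nonadjacent pair of parents of a vertex in $H^+$ lies in $D$, and all other vertices keep their parents.

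By (G1), every edge of $H^+$ thus takes both directions in the class. Old edges keep their status by Proposition 3.3. In particular, the arrows from $D$ to $H$ remain fixed, so no vertex of $D$ joins the component. ∎

**Lemma B.3.** *Fix a faithful linear model and the graph of an inert extension. The parameters of the new equations that give a faithful extension are dense.*

*Proof.* By induction, it suffices to add one sink $z=\sum_{k\in K}c_kX_k+\epsilon$, with $\operatorname{var}\epsilon=\sigma^2$. Work in the Gaussian law of Section 2.2. We show that $\operatorname{cov}(u,v\mid U)$ is a nonzero rational function of $(c,\sigma^2)$ whenever $u,v$ are d-connected given $U$. This suffices because there are finitely many such triples. The claim is immediate if $z$ is not involved.

If $v=z$, the covariance is $\sum_k c_k\operatorname{cov}(u,k\mid U)$. An open path ends in an arrow $k\to z$, where $k\notin U$ either equals $u$ or is d-connected to $u$ given $U$. So the coefficient of $c_k$ is nonzero.

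If $U=U_0\cup\{z\}$, then

$$\operatorname{cov}(u,v\mid U)=\operatorname{cov}(u,v\mid U_0)-\frac{\operatorname{cov}(u,z\mid U_0)\operatorname{cov}(v,z\mid U_0)}{\operatorname{var}(z\mid U_0)}.$$

If the first term is nonzero, evaluate at $c=0$. Otherwise $U_0$ d-separates $u$ and $v$. Both must then be d-connected to $z$ given $U_0$, since otherwise composition and weak union would make $U$ separate them. The numerator is therefore a product of two nonzero polynomials. ∎

### B.2 Proofs for Section 4

**Proof of Theorem 4.1.** Replace $Y$ by $\mu(W,M)$, which changes no regression coefficient. Fix $j$, write $D=D_j$, and let a tilde denote the residual from regression on $(W,M_D)$. For $k\in N_j$, take the orthogonal decompositions

$$\tilde M_k=\gamma\tilde M_j+r,\qquad \tilde Y=b_j(D)\tilde M_j+\lambda r+\eta,\qquad s^2=\operatorname{var}r>0.$$

Faithfulness gives $\gamma\neq0$, because $j$ and $k$ are adjacent. Also

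$$b_j(D\cup\{k\})=b_j(D)-\lambda\gamma.\tag{B.1}$$

*Step 1: the unambiguous case.* Suppose $\lambda=0$ for every $k\in N_j$. Then $e=\tilde Y-b_j(D)\tilde M_j$ is uncorrelated with $W$, $M_D$, $M_j$ and $M_{N_j}$.

Take any linear inert extension, possibly the trivial one, and let $N_j^+$ be the neighbors of $j$ in its new component. The old members of $N_j^+$ form $N_j$, by Proposition 3.3. A new member $z$ is a child of $j$ in $G^+$. Its parents within the component form a clique containing $j$, so all its parents lie in $D\cup\{j\}\cup N_j^+$. Its error is independent of $e$.

By induction in topological order, $e$ is uncorrelated with every mediator in $N_j^+$. Hence $b_j(D\cup S)=b_j(D)$ for all $S\subseteq N_j^+$.

Together with (2.1), (3.1) and (B.1), this shows that $j$ is ambiguous exactly when $\theta_j\ne0$ and some $k\in N_j$ has $\lambda\ne0$. Since extensions preserve $\theta_j$, it also proves (ii).

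*Step 2: the construction.* For each $j\in J$, choose $k=k(j)\in N_j$ with $\lambda\ne0$. Add a sink $z_j$ with parents $D_j\cup\{j,k\}$. Give it coefficient $1$ on $M_k$, coefficient $\alpha_j$ on $M_j$, any fixed coefficients on $D_j$, and a standard normal error $\xi_j$.

By Lemma B.2, $z_j$ joins the component of $j$. The new vertices are pairwise nonadjacent, so by (2.1) a possible parent set of an old vertex contains at most one of them. Those containing $z_j$ are

- $D\cup\{z_j\}$ and $D\cup\{z_j,k\}$, for the vertex $j$;
- $D\cup\{z_j\}$ and $D\cup\{z_j,j\}$, for the vertex $k$.

In each line the second set gives an effect free of $\alpha_j$, by Lemma B.1.

For the first set in the first line, $\tilde M_{z_j}=(\alpha_j+\gamma)\tilde M_j+r+\xi_j$ gives

$$b_j(D\cup\{z_j\})=b_j(D)-(\alpha_j+\gamma)\frac{\lambda s^2}{s^2+1}.\tag{B.2}$$

Let primes denote the decomposition with $j$ and $k$ exchanged. Then $\tilde M_{z_j}=(1+\alpha_j\gamma')\tilde M_k+\alpha_jr'+\xi_j$, so

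$$b_k(D\cup\{z_j\})=b_k(D)-(1+\alpha_j\gamma')\frac{\alpha_j\lambda's'^2}{\alpha_j^2s'^2+1}.\tag{B.3}$$

*Step 3: solving for the targets.* Expression (B.2) is affine in $\alpha_j$ with nonzero slope, and its parent set has positive weight. Expression (B.3) is bounded and continuous in $\alpha_j$. Therefore

$$(\overline{TM}_j)_{j\in J}=\Lambda\alpha+g(\alpha),$$

with $\Lambda$ diagonal and invertible, and $g$ bounded and continuous. The map $\alpha\mapsto\Lambda^{-1}\{t-g(\alpha)\}$ sends a large closed ball into itself. Brouwer's theorem gives a fixed point, at which the averages equal $t$. Lemma B.3 and continuity give the assertion about faithful extensions. ∎

### B.3 Proofs for Section 5

**Lemma B.4.** *A connected chordal graph with $n$ vertices, $m$ maximal cliques and no clique larger than $k$ has at most*

$$\binom nm\min\{(n-m)!,\,k^{n-m}\}$$

*AMOs. In particular, it has at most $n!/m!$.*

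*Proof.* Fix an AMO. The last vertex $t$ of a maximal clique $K$ satisfies $K\subseteq\{t\}\cup\mathrm{Pa}_t$. The right side is a clique, so equality holds. Distinct maximal cliques therefore have distinct last vertices, as observed by Porwal et al. (2022). Let $T=\{t_1,\dots,t_m\}$ list these vertices in topological order, with corresponding cliques $K_1,\dots,K_m$. Then $K_i\cap T\subseteq\{t_1,\dots,t_i\}$.

Another AMO with the same set $T$ assigns a distinct element of $K_i\cap T$ to each $K_i$. By induction on $i$, that element is $t_i$. Thus $T$ determines the parent set of each of its members, and hence the direction of every edge meeting $T$.

There are at most $\binom nm$ choices of $T$. The remaining edges form an acyclic orientation of a chordal graph on $n-m$ vertices, and there are at most $(n-m)!$ of these. There are also at most $k^{n-m}$. To see this, insert the vertices in an order in which earlier neighbors form cliques. Each vertex then has at most $k$ positions relative to its earlier neighbors. ∎

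For $n\ge2$, put

$$a=\lceil\log n\rceil,\qquad m=\lceil (n-1)/a\rceil,\qquad u_i=\min(ia+1,n).$$

Let $L_n$ be the graph on $\{1,\dots,n\}$ formed by the union of the cliques $K_i=\{i,\dots,u_i\}$, $1\le i\le m$. Note that $i\le u_{i-1}$. The smaller neighbors of a vertex $x\in(u_{i-1},u_i]$ form the nonempty clique $\{i,\dots,x-1\}$. So $L_n$ is connected, and its increasing orientation is an AMO.

**Lemma B.5.** *Let $\ell_0$ and $\ell_1$ count the AMOs of $L_n$ with source $1$ and source $n$, respectively. Then $\ell_0\le(a!)^m$ and $\ell_1\ge(n-m)!$. Consequently,*

$$\log(\ell_1/\ell_0)\ge\log B_n-O(\delta_n).$$

*Proof.* Suppose $1$ is the source. We show by induction that $U_i=\{1,\dots,u_i\}$ is ancestral, starting from $U_0=\{1\}$. Suppose $y\to x$ with $x\in U_i$ and $y\notin U_i$. Since $U_{i-1}$ is ancestral, $x\notin U_{i-1}$. The vertex $i\in U_{i-1}$ is adjacent to $x$, so $i\to x$. But $i$ is not adjacent to $y$, which gives a v-structure and a contradiction.

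The AMO is therefore determined by its orders on the $m$ cliques $U_i\setminus U_{i-1}$. This gives $\ell_0\le(a!)^m$.

The clique $K_m$ has $n-m+1$ vertices. By (G1), each of its orderings that starts with $n$ begins an AMO. This gives $\ell_1\ge(n-m)!$.

Finally, $m\log n=n+O(n/\log n)$ and $ma=n+O(\log n)$. Stirling's formula yields

$$\log(n-m)!=n\log n-2n+O(n/\log n),\qquad m\log a!=n\log\log n-n+O(\delta_n).$$

Subtract and use (5.1). ∎

**Proof of Theorem 5.1.** *Lower bounds on the weight.* The weight can be computed within $H_j$. Let this component have $n\le p$ vertices and $m$ maximal cliques, and write $\mathrm{Pa}_j(G)=D_j\cup S$. Apply (G1) with $K_1\supseteq S\cup\{j\}$. Put $a_i=|R_i|$, $s=|S|$ and $t=a_1-s-1$.

List $S$, then $j$, then the rest of $K_1$, then $R_2,\dots,R_m$. Varying the orders inside these cliques gives $s!\,t!\prod_{i\ge2}a_i!$ distinct AMOs with the required parent set. By Lemma B.4,

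$$\frac1{w_j(G)}\le\frac nm\cdot\frac1{(m-1)!}\cdot\frac{(n-1)!}{s!\,t!\prod_{i\ge2}a_i!}.$$

The last factor counts divisions of $n-1$ objects into ordered blocks of sizes $s,t,a_2,\dots,a_m$. Add a different marked object to each of the first two blocks, and forget the order of the blocks. This map into the partitions of $n+1$ objects is at most $(m-1)!$-to-one. Hence $1/w_j(G)\le nB_{n+1}\le pB_{p+1}$. Since $B_{p+1}\le(p+1)B_p$, we get $\log\{1/w(p)\}\le\log B_p+O(\log p)$.

Under the in-degree bound, cliques have at most $k$ vertices. The multinomial theorem gives $s!\,t!\ge a_1!\,3^{-n}$ and $\prod_{i\ge1}a_i!\ge n!/m^n\ge\{n/(em)\}^n$. With $x=n/m$, Lemma B.4 now gives

$$\frac1n\log\frac1{w_j(G)}\le\log k-\Big(\frac{\log k}{x}+\log x\Big)+\log(6e)\le\log k-\log\log k+\log 6,$$

because the bracket is minimized at $x=\log k$. The right side is positive, so $n$ may be replaced by $p$.

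*Matching examples.* For (i), take $L_p$ with its increasing orientation and $j=1$, with $W$ pointing to all mediators. Then $w_j(G)\le\ell_0/\ell_1$, and Lemma B.5 applies.

For (ii), write $p-1=r(k-1)+q$ with $0\le q<k-1$. Form a chain of $r$ copies of $L_k$, followed by $L_{q+1}$ if $q>0$, by identifying the last vertex of each block with the first vertex of the next. Orient it increasingly, and let $j$ be its first vertex. Every mediator has fewer than $k$ mediator parents.

If $j$ is the source of an AMO, (G2) makes the first vertex of each block the source of that block. On the other hand, AMOs of the blocks whose sources are their last vertices always combine into an AMO of the chain. Thus $1/w_j(G)$ is at least the product of the ratios $\ell_1/\ell_0$ over the blocks.

Put $\psi(n)=\log n-\log\log n$. By Lemma B.5, there is a constant $c$ such that $\log(\ell_1/\ell_0)\ge(n-1)\{\psi(n)-c\}$ for every $L_n$. For $q>0$,

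$$q\psi(q+1)\ge q\psi(k)-q\log\{k/(q+1)\}\ge q\psi(k)-k.$$

Hence $\log\{1/w_j(G)\}\ge(p-1)\{\psi(k)-c\}-k=p\{\psi(k)-O(1)\}$. ∎

**Proof of Theorem 5.2.** Write $D=D_j$ and $\mathrm{Pa}_j(G^*)=D\cup S$. Add $z_1$ with parents $D\cup S\cup\{j\}$, and $z_2$ with parents $D\cup S\cup\{z_1\}$. Attach an increasingly oriented copy $L$ of $L_{N-1}$ whose vertex $1$ is $z_2$, and let $D$ point to all its vertices. This adds $N$ inert mediators.

By repeated use of Lemma B.2, the new component is the union of $L$ and $H'=H_j\cup\{z_1,z_2\}$. These two graphs meet only at $z_2$.

At most $(p+2)!\,\ell_0$ AMOs of the component make $z_2$ the source of $L$. There are at least $\ell_1$ AMOs in all, since any AMO of $L$ combines with an AMO of $H'$ that has source $z_2$. By Lemma B.5, the fraction in which $z_2$ is the source of $L$ is at most $B_N^{-1}e^{O(\delta_N)}$.

In every other AMO, $z_2$ has a parent in $L$, which is adjacent to no other vertex of $H'$. The absence of v-structures forces $z_2$ to point to all of $S\cup\{z_1\}$. Since $z_2$ is not adjacent to $j$, all these vertices point to $j$. Any further parent of $j$ in the component would have to be adjacent to both $j$ and $z_1$, and there is none. So the parent set is $D\cup S\cup\{z_1\}$, and Lemma B.1 gives

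$$TM_j=T_j(D\cup S)=TM_j(G^*).$$

The only new neighbor of $j$ is $z_1$. Once its conditional law is fixed, the possible effects lie in a finite set that does not depend on $N$. This gives the bound on the average.

For the converse, Theorem 5.1 gives the true parent set a weight of at least $1/\{(p+N)B_{p+N+1}\}$. For fixed $p$, this is at least $B_N^{-1}N^{-O(1)}$. ∎

### B.4 Proofs for Section 6

**Proof of Theorem 6.2.** *(i)* Choose $G^\circ\in[G]$ in which $j$ is the source of $H_j$, and write $D=D_j$. Let $Q$ be the strict descendants of $j$ in $G^\circ$, and put $V_0=V\setminus Q$. By (G2), $H_j\setminus\{j\}\subseteq Q$.

Make $d$ copies $Q_1=Q,Q_2,\dots,Q_d$. Each copy has the internal arrows of $Q$, the same parents in $V_0$ and $W$, and the same conditional densities. The copies are conditionally independent given $(W,M_{V_0})$. Call the result $(G^{(d)},P^{(d)})$, and put

$$\mu_i=\mu(W,M_{V_0},M_{Q_i}).$$

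Each $(G^{(d)},P^{(d)},\mu_i)$ is an inert extension of a renamed copy of $(G^\circ,P,\mu)$. For $i=1$, replacing the old arrows by those of $G$ leaves the class unchanged, as in the proof of Proposition 3.3. This is the required extension.

We first find the possible parent sets of $j$. Restrict a member of $[G^{(d)}]$ to $W$, $V_0$ and $Q_i$. By Proposition 3.3 and (2.1), the parents of $j$ there are $D\cup S_i$, where $S_i$ is the copy of a clique $S\subseteq N_j$. At most one $S_i$ is nonempty, since two would create a new v-structure at $j$.

Next we evaluate these parent sets. Let $E_i$ be the copy of $H_j\setminus\{j\}$ in $Q_i$, and let $l\ne i$. The set consisting of $W$, $V_0$ and $Q_l$ is ancestral in $G^{(d)}$, and remains so when $E_i$ is added. All parents of $E_i$ outside $E_i$ lie in $D\cup\{j\}$. Therefore $M_{E_i}$ is independent of $(M_{V_0},M_{Q_l})$ given $(W,M_j,M_D)$. Since $S_i\subseteq E_i$, Lemma B.1 gives

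$$T_j(D\cup S_i;\mu_l)=\begin{cases}T_j(D\cup S;\mu),& l=i,\\ TM_j^\circ,& l\ne i.\end{cases}\tag{B.4}$$

Taking $l=1$ shows that the extension has the same set of possible effects as the original model.

Let $I$ be the interval between the smallest and largest of those effects. By (B.4), every possible effect for the outcome regression $\sum_l\mu_l$ lies in $(d-1)TM_j^\circ+I$. Exchanging copies is a renaming that fixes $j$, $G^{(d)}$ and $P^{(d)}$, so $F_j$ takes the same value at every $\mu_l$. Additivity and the range condition now give

$$d\,F_j(G^{(d)},P^{(d)},\mu_1)=F_j\Big(G^{(d)},P^{(d)},\sum_l\mu_l\Big)\in(d-1)TM_j^\circ+I.\tag{B.5}$$

Since $TM_j^\circ\in I$, this proves (i).

*(ii)* If $F$ is also invariant, the bound in (i) holds in the original model for every $d$. Hence $F=TM^\circ$. Conversely, $TM_j^\circ$ is linear in $\mu$, is a possible effect by (2.1), and is invariant by Proposition 3.3.

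*(iii)* Start from a faithful model and fix $d$. By Lemma B.3, there are faithful extensions on $G^{(d)}$ whose parameters converge to those of $P^{(d)}$. Their marginals on the ancestral sets formed by $W$, $V_0$ and $Q_l$ are faithful and converge, after renaming, to the original model.

By additivity, invariance and continuity, the summary for $\sum_l\mu_l$ converges to $dF_j(G,P,\mu)$. The possible effects converge as well, by (3.1). The range condition therefore gives $dF_j(G,P,\mu)\in(d-1)TM_j^\circ+I$. Let $d\to\infty$. ∎

**Proof of Corollary 6.3.** The averages are additive and range-respecting, so invariance would make them equal $TM^\circ$. Use the mediator law in (7.1). For $\mu=M_2$, the effect $TM_1$ is $1$ when $M_1$ is first and $0$ otherwise. All the weight must therefore be on $M_1\to M_2$. For $\mu=M_1$, the effect $TM_2$ is $3/2$ when $M_2$ is first and $0$ otherwise. All the weight must therefore be on $M_2\to M_1$, a contradiction. ∎

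**Proof of Proposition 6.4.** Put $f(h)=F_j(G,P,h_1\mu_1+h_2\mu_2)$. Homogeneity gives $f(0)=0$ and $\sqrt n f(h/\sqrt n)=f(h)$. Regularity thus means that, under $h/\sqrt n$, the variable $\sqrt n\hat F_n-f(h)$ has a limit law that does not depend on $h$. Let $\varphi$ be its characteristic function.

Under $h=0$, the log likelihood ratio is $h^\top\Delta_n-\frac12h^\top\Gamma h+o_p(1)$, where $\Gamma_{il}=\mathrm E\mu_i\mu_l$ and $\Delta_n\rightsquigarrow N(0,\Gamma)$. Along a subsequence, $(\sqrt n\hat F_n,\Delta_n)\rightsquigarrow(U,\Delta)$. Le Cam's third lemma gives

$$e^{isf(h)}\varphi(s)=\mathrm E\exp\{isU+h^\top\Delta-\tfrac12h^\top\Gamma h\}.$$

Set $h=\tau v$ and differentiate at $\tau=0+$. This yields

$$is\,f(v)\,\varphi(s)=v^\top\mathrm E[\Delta e^{isU}].$$

Choose $s\ne0$ with $\varphi(s)\ne0$. Then $f$ is linear, so $F_j$ is additive. ∎

**Verification of the examples in Section 6.2.** The uniform average is additive and range-respecting, and Section 7 shows that it is not invariant.

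The effect $DM_j$ is linear in $\mu$, and is invariant by Proposition 3.3. In (7.1), $DM_1=0$ while $TM_1^\circ=1$. By Theorem 6.2(ii), $DM$ therefore violates the range condition in some model.

For the third rule, suppose that in some member of the class $\mu$ ignores $M_j$ and its descendants. The local Markov property gives $\varrho_j=\kappa$ in that member, so $0$ is a possible effect. By the two constructions in the proof of Proposition 3.3, such a member exists for an inert extension exactly when one exists for the original model. The rule is thus range-respecting and invariant. It reports $0$ for $M_1$ in (7.1), so by Theorem 6.2(ii) it is not additive. ∎
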